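# Perturbed embeddings for variational inequalities have polynomial expected complexity per stationary point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genericity theory describes the singularities of a one-parametric variational inequality problem (VIP), but does not bound their number or the cost of path-following. We bound both, without monotonicity or convexity. Let the data be $C^3$-bounded by $L$ on a region of radius $L$, and give the operator and the constraints a random linear perturbation of size $\sigma$. The expected length of the Fritz John set in that region, and its expected number of singular points, are then at most a polynomial times the expected number of stationary points, integrated over the parameter. The polynomial depends only on the dimension, the number of constraints, $L$ and $1/\sigma$. The last expectation refers to a marginally larger perturbation.

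For the standard embedding with inequality constraints inside a ball, a bound of the same kind holds for the number of predictor-corrector steps, with exact correctors, until the path reaches $t=1$ or the Mangasarian–Fromovitz condition fails. Here the supremum over the parameter replaces the integral. No black-box method achieves such a bound with a smaller power of the number of stationary points.

**Keywords:** genericity; one-parametric embedding; path-following; smoothed analysis; variational inequality problem

**AMS Subject Classifications:** 49J40; 65K15; 90C31

## 1. Introduction

Given $\Phi:\mathbb R^n\to\mathbb R^n$ and a set $Y$ described by finitely many smooth constraints, the variational inequality problem asks for

$$y\in Y\quad\text{with}\quad \Phi(y)^T(z-y)\ge 0\quad\forall z\in Y. \tag{1}$$

Complementarity problems and many equilibrium models have this form [1]. An embedding method joins (1) to an easy problem by a family VIP$(t)$ and traces stationary points from one end to the other. Recent methods of this kind include [2,3].

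The theory behind this approach goes back to Kojima and Hirabayashi [4] and to Jongen, Jonker and Twilt [5], and was carried over to VIP by Gómez [6]. Generically, a critical point is either non-degenerate (Type 1) or of one of four singular types. Almost every linear perturbation of the operator and the constraints produces this situation [6,7]. Bouza Allende and Still [8] proved genericity for the standard and the penalty embedding, allowing non-convex $Y$. These results identify the events that a path-following code has to handle. They do not bound the number of events, which can be exponential already in parametric linear programming [9].

Quantitative results are known in other settings. Smoothed analysis gives polynomial bounds for the shadow vertex method [10–12] and for the Lasso path [13]. Those problems are convex and their paths are piecewise linear. For random complex polynomial systems, the average cost per solution path is polynomial [14–16]. There the number of solutions is constant, and generic paths meet no singularity. Quantitative Sard theorems [17] allow general smooth data, but their bounds are exponential in the dimension.

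For general VIP an exponential cost cannot be avoided [18,19], so the question is what causes it. The candidates are changes of the active set, turning points, failure of constraint qualifications, ill-conditioning, and the coexistence of many stationary points for one value of $t$. We prove that, after a small random linear perturbation, the last of these controls all the others. For $n$ variables, $m\le n$ equalities, $s$ inequalities and data that are $C^3$-bounded by $L$ on a region of radius $L$, Theorem 1 gives

$$\mathbb E\,[\text{length}+\#\text{ singular points}]\ \le\ \mathrm{poly}(n,m,s,L,1/\sigma)\int \mathbb E'\,[\#\text{ stationary points at }t]\,dt .$$

Here $\sigma$ is the size of the perturbation, and $\mathbb E'$ refers to a marginally larger size. The length is never smaller than the integrated number of stationary points. The result also covers non-convex parametric optimization. To our knowledge, no such bound was known for either class.

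The proof starts from integral formulas of Kac–Rice type [20], as used for complex homotopies in [14–16]. We cannot evaluate these integrals, but we can compare them. At a fixed point $(y,t)$, the integrands are governed by polynomials of low degree in the multipliers and the perturbation. A probability density proportional to the absolute value of such a polynomial has bounded conditional densities. Arguing one coordinate at a time, as in the bounded-density model of [21], we show that half of its mass lies on well-conditioned stationary points. On those points, each integrand is at most a polynomial factor times the one that counts stationary points.

Section 2 fixes the notation and shows that perturbing only constant terms is not enough. Section 3 proves the counting theorem. Section 4 bounds the number of predictor-corrector steps for the standard embedding with inequality constraints, and proves a black-box lower bound.

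## 2. Preliminaries on VIP

Let $\mathcal T$ be an open interval, $m\le n$, $I=\{1,\dots,m\}$ and $(\Psi,G)\in C^3(\mathbb R^n\times\mathcal T,\mathbb R^{n+m+s})$. The problem VIP$(t)$ is (1) with operator $\Psi(\cdot,t)$ and feasible set

$$Y(t)=\{y\mid G_j(y,t)=0,\ j\le m;\quad G_j(y,t)\ge0,\ m<j\le m+s\}.$$

The active set $J_0(y,t)=\{j\mid G_j(y,t)=0\}$ of a feasible point includes $I$. Gradients are columns.

**Definition 1** A pair $(y,t)$ with $y\in Y(t)$ is a *Fritz John point* if there is $\mu=(\mu_0,\dots,\mu_{m+s})\neq0$ with

$$\mu_0\Psi-\sum_{j\ge1}\mu_jD_yG_j=0,\qquad \mu_0\ge0,\qquad \mu_j\ge0,\quad \mu_jG_j=0\quad(j>m). \tag{2}$$

It is *stationary* if $\mu_0>0$ is possible.

Every solution of VIP$(t)$ is a Fritz John point. For affine equalities and concave inequalities, every stationary point is a solution. A multiplier with $\mu_0=0$ exists exactly when the Mangasarian–Fromovitz constraint qualification (MFCQ) fails.

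**Definition 2** A Fritz John point is *non-degenerate* if

- the gradients $D_yG_j$, $j\in J_0$, are linearly independent, so that $\mu_0>0$ and $\mu$ is unique up to scaling;
- $\mu_j>0$ for $j\in J_0\setminus I$;
- $Z^T(\mu_0D_y\Psi-\sum_j\mu_jD_y^2G_j)Z$ is non-singular, where the columns of $Z$ are a basis of the orthogonal complement of the active gradients.

All other Fritz John points are *singular*.

In a generic problem the singular points are of Types 2–5 in the sense of [5,6]. Our proofs do not use this classification.

We use the linear perturbations of [6,8]:

$$\Psi^\omega=\Psi+Ay+b,\qquad G_j^\omega=G_j+c_j^Ty+d_j,\qquad \omega=(A,b,c,d)\in\mathbb R^\nu. \tag{3}$$

Two models are treated together. In the *general model*, $A$ is arbitrary. In the *symmetric model*, $\Psi$ is the $y$-gradient of an objective function and $A$ is symmetric, with coordinates $A_{ab}$, $a\le b$. The second model keeps an optimization problem an optimization problem.

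Fix a Borel set $U\subset\mathbb R^n\times\mathcal T$, and let $\Sigma(\omega)$ be the set of Fritz John points of (3) in $U$. We write

- $S(\omega)$ for the number of singular points in $\Sigma(\omega)$;
- $\operatorname{Len}(\omega)$ for the length (one-dimensional Hausdorff measure) of $\Sigma(\omega)$;
- $N(\omega,t)$ for the number of non-degenerate points of $\Sigma(\omega)$ with parameter $t$, and $\overline N(\omega)=\int N(\omega,t)\,dt$.

Projection onto the $t$-axis shows that $\overline N\le\operatorname{Len}$. No reverse inequality with a polynomial factor holds for individual problems, or on average over perturbations of the constant terms.

**Example 1** Let $n\ge2$ and $U=[-3,3]^n\times[0,1]$. Take the single inequality $y_n\ge0$ and

$$\Psi_1=y_1-t,\qquad \Psi_{i+1}=y_{i+1}-\cos(2\pi y_i).$$

For $A=0$, $c=0$ and $\|\omega\|\le1/2$ there is exactly one stationary point for each $t$. Whenever $y_i$ runs through an interval of length one, $\cos(2\pi y_i)$ runs through two such intervals. So $y_{n-1}$ runs through a unit interval at least $2^{n-2}$ times, and each run switches the constraint on or off. Thus $\overline N=1$, while $S$ and $\operatorname{Len}$ are at least $2^{n-2}$.

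## 3. Perturbed parametric VIP

Throughout this section $L\ge1$ and $0<\delta\le1$, and we assume:

**(B)** On $U$, the norm $\|y\|$ and the absolute values of all components of $\Psi,G$ and of their partial derivatives up to order three are at most $L$.

Put $\Lambda=(n+m+s+1)L/\delta$. We write $a\lesssim b$ if $a\le\Lambda^Cb$ with an absolute constant $C$.

**Theorem 1** *Assume (B). Let $\Omega\subset\{\|\omega\|\le L\}$ be a Borel set and $\Omega^\delta$ its open $\delta$-neighbourhood. In both models,*

$$\int_\Omega\big(S(\omega)+\operatorname{Len}(\omega)\big)\,d\omega\ \lesssim\ \int_{\Omega^\delta}\overline N(\omega)\,d\omega .$$

Let $\mathbb E_\sigma$ denote the mean over the ball $\|\omega\|\le\sigma$, and put $\sigma'=(1+1/\nu)\sigma$.

**Corollary 1** *There is an absolute constant $C$ such that, under (B) and for $0<\sigma\le1$,*

$$\mathbb E_\sigma\overline N\ \le\ \mathbb E_\sigma(S+\operatorname{Len})\ \le\ \Big(\frac{(n+m+s+1)L}{\sigma}\Big)^{C}\,\mathbb E_{\sigma'}\overline N .$$

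*Proof* Take $\delta=\sigma/\nu$. We have $\nu\le(n+m+s+1)^2$, and the volumes of the two balls differ by the factor $(1+1/\nu)^\nu<3$. □

The rest of this section proves Theorem 1.

### 3.1. Charts for the Fritz John set

At a point $(y,t)$ put

$$\tilde A=D_y\Psi^\omega,\qquad q_0=\Psi^\omega,\qquad q_j=-D_yG^\omega_j,\qquad z_j=G_j^\omega .$$

For fixed $(y,t)$, the map $\omega\mapsto(\tilde A,q,z)$ is affine and triangular, with determinant $\pm1$.

A *chart* consists of a set $J$ with $I\subset J\subset\{1,\dots,m+s\}$, an index $p\in\{0\}\cup J$, and a value $\mu_p=\pm1$. The value $-1$ is allowed only for $p\in I$. Let $k=|J|$, and let $\mu'$ collect the $k$ multipliers $\mu_i$ with $i\in(\{0\}\cup J)\setminus\{p\}$. Multipliers outside $\{0\}\cup J$ are zero. The equations of the chart are

$$F_\omega(x):=\Big(\sum_{i\in\{0\}\cup J}\mu_iq_i,\ -z_J\Big)=0\in\mathbb R^{n+k},\qquad x=(y,\mu',t)\in\mathbb R^{n+k+1}.$$

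They determine $q_p$ and $z_J$. We collect the free quantities as

$$\eta=\big(\tilde A,\ (q_i)_{i\ne p},\ (z_j)_{j\notin J}\big),\qquad \xi=(\mu',\eta).$$

Let $\Xi$ be the box of those $\xi$ whose equality multipliers lie in $[-1,1]$, whose other multipliers lie in $[0,1]$, and whose slacks $z_j$ are non-negative. The coordinates of $\tilde A$ and of the $q_i$ are unrestricted.

Let $Q$ be the $n\times k$ matrix with columns $q_i$, $i\in(\{0\}\cup J)\setminus\{p\}$, and define

$$M=\mu_0\tilde A-\sum_{j\in J}\mu_jD_y^2G_j(y,t),\qquad K=\begin{pmatrix}M&Q\\Q^T&0\end{pmatrix},\qquad \Delta=\mu_0\det K .$$

On $F_\omega=0$ we have $(q_j)_{j\in J}=QE$ for a $k\times k$ matrix $E$. If $p=0$, then $E$ is the identity. Otherwise its columns are unit vectors, except for one column $-\mu_p\mu'$. In both cases $\det E=\pm\mu_0$. The Jacobian of $F_\omega$ with respect to $(y,\mu')$ is

$$B=\operatorname{diag}(\mathrm{Id},E^T)\,K .$$

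The vector $\tau=(\dot y,\dot\mu',\dot t)=(-\operatorname{adj}(B)\,\partial_tF_\omega,\ \det B)$ consists of the signed maximal minors of $D_xF_\omega$ and lies in its kernel. Hence

$$\begin{pmatrix}\dot y\\ \dot\mu'\end{pmatrix}=\operatorname{adj}(K)\begin{pmatrix}\mu_0a_1\\a_2\end{pmatrix},\qquad \dot t=\pm\Delta . \tag{4}$$

For $(y,t)\in U$, the vectors $a_1,a_2$ are affine in $\mu'$ and have norm $\lesssim1$ on $\Xi$. For a function $f(x,\eta)$, we write $\dot f$ for the derivative of $f(x,\eta(x,\omega))$ along $\tau$, with $\omega$ fixed.

**Proposition 1** *Every Fritz John point is represented, with $\xi\in\Xi$, in a chart with $k\le n$. If a representation has $\xi\in\operatorname{int}\Xi$ and $\det K\ne0$, then the point is non-degenerate and has no other representation.*

*Proof* We seek a multiplier supported in $\{0\}\cup J$, with $I\subset J\subset J_0$ and $|J|\le n$. It can then be scaled to maximum norm one.

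If the equality gradients are dependent, take $J=I$. Otherwise work modulo their span, in dimension $n-m$. If $\Psi^\omega$ lies in the cone of the active inequality gradients, use Carathéodory's theorem. If it does not, then by (2) these gradients contain a minimal positively dependent family. Such a family has at most $n-m+1$ members. With $n-m+1$ members its cone would be the whole space, which is excluded. This proves the first claim.

If $\xi$ is interior, then $J=J_0$, $\mu_0>0$, and strict complementarity holds. If also $\det K\neq0$, then $Q$ and $QE$ have rank $k$ and the same range, and $Z^TMZ$ is non-singular. The point is therefore non-degenerate. Its normalized multiplier is unique and has only one entry of modulus one. □

Let $\Theta(x,\eta)$ be the unique $\omega$ that has free quantities $\eta$ at $x$ and satisfies $F_\omega(x)=0$. This is a $C^2$ map from an open subset of $\mathbb R^{\nu+1}$ to $\mathbb R^\nu$. Its fibre over $\omega$ is a copy of $F_\omega^{-1}(0)$. By Sard's theorem, almost every fibre is a regular curve. We denote arc length in $x$ by $\ell$.

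**Proposition 2** *For a Borel function $\varphi(x,\eta)\ge0$ and a $C^1$ function $f(x,\eta)$,*

$$\int\!\!\int_{F_\omega=0}\varphi\,d\ell\,d\omega=\int\varphi\,\|\tau\|\,dx\,d\eta, \tag{5}$$

$$\int\sum_{F_\omega=0,\ f=0,\ \nabla f\ne0}\varphi\ \,d\omega=\int_{f=0,\ \nabla f\neq0}\varphi\,\frac{|\dot f|}{\|\nabla f\|}\,d\mathcal H^\nu . \tag{6}$$

*Here $\nabla f$ is the gradient in $(x,\eta)$, and $\mathcal H^\nu$ is surface measure.*

*Proof* The change of variables $(x,\omega)\mapsto(x,\eta,F)$ has determinant $\pm1$. Up to a fixed sign, the determinant of $(x,\eta)\mapsto(\Theta,f)$ therefore equals that of $(x,\omega)\mapsto(\omega,f,F)$, which is $\pm\dot f$. It follows that the signed maximal minors of $D\Theta$ form the vector $\pm(\tau,\dot\eta)$, and the coarea formula gives (5). It also follows that the restriction of $\Theta$ to $\{f=0\}$ has Jacobian $|\dot f|/\|\nabla f\|$, and the area formula gives (6). □

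For a chart and a point $(y,t)\in U$, put

$$\Xi_\Omega=\{\xi\in\Xi\mid\Theta\in\Omega\},\qquad \mathcal N(y,t)=\int_{\Xi_{\Omega^\delta}}|\Delta|\,d\xi .$$

Formula (6) with $f=t-\text{const}$, together with Proposition 1, yields for every $t$

$$\sum_{\text{charts with }k\le n}\ \int_{\{y\,\mid\,(y,t)\in U\}}\mathcal N(y,t)\,dy\ \le\ \int_{\Omega^\delta}N(\omega,t)\,d\omega . \tag{7}$$

We shall bound the contribution of each chart by its own $\mathcal N$. The exponential number of charts then causes no loss.

### 3.2. Comparison of polynomial densities

Fix a chart with $k\le n$ and a point $(y,t)\in U$. On $\Xi_{\Omega^\delta}$ we have $\|\xi\|\lesssim1$ and $\|K\|\lesssim1$. Write

$$\operatorname{adj}K=\begin{pmatrix}W&X\\ \tilde X^T&*\end{pmatrix},$$

where $W$ is $n\times n$. Then

$$\frac{\partial\det K}{\partial\tilde A_{ab}}=\mu_0W_{ba},\qquad \frac{\partial\det K}{\partial Q_{ai}}=(X+\tilde X)_{ai}. \tag{8}$$

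In the symmetric model $W$ is symmetric, and the first derivative has an extra factor 2 for $a\ne b$.

The matrix

$$P=(X-\tilde X)/\mu_0 \tag{9}$$

is a polynomial in $\xi$. This is clear for $p=0$, when $\mu_0=1$. For $p\ne0$, the matrix $K$ is symmetric on the hyperplane $\mu_0=0$, so $X-\tilde X$ vanishes there.

**Definition 3** A polynomial $\Pi(\xi)$ is *tame* if $\deg\Pi\lesssim1$ and, for an absolute constant $C$,

$$|\Pi|\lesssim\big(1+\mu_0^{-1}+\|K^{-1}\|\big)^C\,|\Delta|\qquad\text{on }\Xi_{\Omega^\delta}\cap\{\Delta\ne0\}.$$

The entries of $K$ have degree at most two, and $\operatorname{adj}K=\Delta K^{-1}/\mu_0$. So the entries of $\operatorname{adj}K$, $P$ and $\tau$ are tame. Each component of $\dot\xi$ is a combination of the components of $\tau$, with coefficients that are affine in $\xi$ and of size $\lesssim1$. These components are tame as well.

**Proposition 3** *Let $\Pi$ be tame and let $\xi_i$ be one of the coordinates.*

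*(a) For every $a\in\mathbb R$,*

$$\int_{\Xi_\Omega}|\Pi|\,\big(1+|\xi_i-a|^{-1/2}\big)\,d\xi\lesssim\mathcal N(y,t).$$

*(b) Suppose that a Borel set $\mathcal Z\subset\Xi_\Omega$ meets every line $l$ parallel to the $\xi_i$-axis in $\lesssim1$ points. Then the integral of $\sum_{\xi\in\mathcal Z\cap l}|\Pi(\xi)|$ over the remaining coordinates is $\lesssim\mathcal N(y,t)$.*

*Proof* We may assume $\Pi\not\equiv0$.

*Localization:* As a function of $\xi$, the map $\Theta$ is a polynomial of degree at most two with coefficients $\lesssim1$. Hence there is an integer $1/h\lesssim1$ with the following property. If $\Xi$ is tiled by cubes of side $h$, then every cube that meets $\Xi_\Omega$ lies in $\Xi_{\Omega^\delta}$. Fix such a cube $\mathcal Q$.

*Bounded conditional densities:* Let $\gamma=\max(1,\deg\Pi)$. On an axis-parallel segment of length $h$, Markov's inequality for polynomials gives $\max|\Pi'|\le2\gamma^2h^{-1}\max|\Pi|$. So $|\Pi|$ is at least half its maximum on a subsegment of length $h/(4\gamma^2)$. On the segment, therefore,

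$$\max|\Pi|\le\phi\int|\Pi|,\qquad \phi:=8\gamma^2/h\lesssim1 . \tag{10}$$

Let $\mathbb P$ be the probability measure on $\mathcal Q$ with density proportional to $|\Pi|$. By (10), each coordinate has conditional density at most $\phi$, given the others.

*Half of the mass is well-conditioned:* Let $f\not\equiv0$ be a polynomial of degree at most two in a coordinate $\xi_j$. On a line in that direction, $|\partial_jf|>|f|/\varepsilon$ is possible only within distance $2\varepsilon$ of one of at most two complex roots. Hence

$$\mathbb P\big(|\partial_jf|>|f|/\varepsilon\big)\le8\phi\varepsilon .$$

Apply this to $\det K$ and the coordinates of $\tilde A$. Apply it also to $\det R$ and the entries of $R$, where $R$ consists of the first $k$ rows of $Q$. Neither determinant is the zero polynomial, since $M=\mathrm{Id}$ and $R=\mathrm{Id}$ can be arranged. Moreover, $\mathbb P(\mu_0<\varepsilon)\le\phi\varepsilon$.

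Choose $\varepsilon=1/(100n^2\phi)$. By (8) and a union bound, with probability at least $1/2$ we have

$$\mu_0^{-1}\lesssim1,\qquad\|R^{-1}\|\lesssim1,\qquad\|V\|\lesssim1,\quad\text{where }V=W/\det K .$$

The matrix $V$ is the upper left block of $K^{-1}$, and $Q^-=(R^{-1},0)$ is a left inverse of $Q$. The solution of $K(v,w)=(e_1,e_2)$ is given by

$$v_0=(Q^-)^Te_2,\qquad v=v_0+V(e_1-Mv_0),\qquad w=Q^-(e_1-Mv).$$

So $\|K^{-1}\|\lesssim1$ on the same event.

*Conclusion:* On this event, tameness gives $|\Pi|\lesssim|\Delta|$. The event carries at least half of the integral of $|\Pi|$, so

$$\int_{\mathcal Q}|\Pi|\lesssim\int_{\mathcal Q}|\Delta| .$$

By (10), the same bound holds for the maximum of $|\Pi|$ along the $\xi_i$-segments of $\mathcal Q$, integrated over the remaining coordinates. The integral of $|\xi_i-a|^{-1/2}$ over such a segment is at most 4. Summing over the cubes proves (a) and (b). □

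### 3.3. Counting the singular points

*Proof of Theorem 1* By Proposition 1 and (7), it suffices to treat one chart with $k\le n$. We must bound the length of its curve, the number of curve points on facets of $\Xi$, and the number of interior curve points with $\det K=0$. We show that the integral of each over $\Omega$ is $\lesssim\int_U\mathcal N$.

*Length:* Combine (5) with Proposition 3(a), applied to the components of $\tau$.

*Facets:* For a facet $\xi_i=a$, use (6) with $f=\xi_i-a$. The integrand is $|\dot\xi_i|$, and Proposition 3(b) applies. There are $\lesssim1$ facets. For a generic problem, this step covers the points of Types 2, 4 and 5.

*Two null sets:* For $k\ge1$, consider the conditions $z_J=0$ and $\operatorname{rank}(q_i)_{i\in\{0\}\cup J}\le k-1$. They define a finite union of submanifolds of $(y,t,\omega)$-space of codimension at least

$$k+2(n-k+1)\ge n+2 .$$

Their projection to $\omega$-space is null. On the curve, $q_p$ is a combination of the columns of $Q$. Hence, for almost every $\omega$, we have $\operatorname{rank}Q=k$ along the whole curve.

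Where $\operatorname{rank}Q=k$ and $\mu_0>0$, choose a basis $Z$ of $\ker Q^T$ that locally depends smoothly on $Q$. The corank of $K$ equals that of $Z^TMZ$. Varying $\tilde A$ shows that $(x,\eta)\mapsto Z^TMZ$ is a submersion into the square matrices, or into the symmetric ones in the symmetric model. Matrices of corank at least two have codimension at least three. So $\Theta$ maps the corresponding points to a null set.

At every remaining interior zero of $\det K$, the matrix $\operatorname{adj}K$ is the outer product of a right and a left null vector of $K$. Both have a non-zero $y$-part, because $Q$ is injective. Thus $W\ne0$, and $\nabla\det K\ne0$ by (8).

*Turning points:* We may now use (6) with $f=\det K$. On $f=0$ we have $\dot t=0$. For fixed $\xi$, the matrix $K$ depends on $y$ only through the Hessians $D_y^2G_j$ in its upper left block. Hence

$$|\dot f|\lesssim\sum_i|\dot\xi_i|\,|\partial_if|+\|W\|\,\|\dot y\|,\qquad \partial_i=\partial/\partial\xi_i .$$

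By (4) and (9),

$$\dot y=\mu_0Wa_1+\tfrac12(X+\tilde X)a_2+\tfrac12\mu_0Pa_2 .$$

Consequently

$$\|W\|\,\|\dot y\|\lesssim\big(\|W\|+\|P\|\big)\,\|\mu_0W\|+\|W\|\,\|X+\tilde X\| .$$

By (8), the entries of $\mu_0W$ and $X+\tilde X$ are bounded by partial derivatives $|\partial_if|$. We obtain

$$|\dot f|\lesssim T\sum_i|\partial_if|\qquad\text{on }f=0,$$

where $T$ is the sum of the absolute values of the entries of $\dot\xi$, $W$ and $P$. These are $\lesssim1$ tame polynomials.

The quotient $|\partial_if|/\|\nabla f\|$ is the Jacobian of the projection of $\{f=0\}$ along the $\xi_i$-axis. So the $i$th term in (6) is the sum of $T$ over the simple roots of $f$ on a $\xi_i$-line, integrated over $(y,t)$ and the remaining coordinates. Only roots in $\Xi_\Omega$ count, and a line carries at most $\deg f\le4n$ simple roots. Proposition 3(b) bounds each term by $\lesssim\int_U\mathcal N$. □

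**Remark 1** No constraint qualification was assumed, and the Lagrange multipliers $\mu_j/\mu_0$ may be unbounded. As $\mu_0\to0$, the perturbation $A$ loses its effect on $K$. The divisibility (9), which comes from the symmetry of the constraint Hessians, compensates for this loss.

## 4. Embeddings for VIP

### 4.1. Standard embedding for VIP

Let $Y=\{y\mid g_j(y)\ge0,\ j=1,\dots,s\}$, where $g_1=1-\|y\|^2$ is a compactification constraint. Assume that $\Phi$ and $g$ are $C^3$, and that their components and partial derivatives up to order three are bounded by $L\ge1$ on $\|y\|\le3$. Let $0<\sigma\le1/10$, and perturb $\Phi$ and $g$ as in (3).

We use the standard embedding of [8] with $y_0=0$, leaving the compactification constraint unrelaxed:

$$\begin{gathered}\big(t\Phi^\omega(y)+(1-t)y\big)^T(z-y)\ge0\quad\forall z\in Y^1(t),\\ Y^1(t)=\{y\mid g_1^\omega(y)\ge0,\quad tg_j^\omega(y)+1-t\ge0,\ j\ge2\}.\end{gathered} \tag{11}$$

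Divide the operator and the relaxed constraints by $t$. Then (11) has the form (3), with $\Psi=\Phi+\frac{1-t}{t}y$, $G_1=g_1$ and $G_j=g_j+\frac{1-t}{t}$ for $j\ge2$.

Put $t_0=1/(10nL)$ and $U=\{\|y\|\le2\}\times[t_0,1]$. For $\|\omega\|\le\sigma'$, the set $U$ contains all feasible points with $t\in[t_0,1]$. Condition (B) holds with a bound polynomial in $nL$. We take $\Omega=\{\|\omega\|\le\sigma\}$ and $\delta=\sigma/\nu$, and define

$$N_*=\sup_{t_0\le t\le1}\mathbb E_{\sigma'}N(\omega,t).$$

The *boundary functions* of a chart are $t-t_0$, $1-t$, the slacks $z_j$ for $j\notin J$, and $\mu_i$, $1-\mu_i$ for the components of $\mu'$. Let $\mathcal C$ be the set of feasible triples $(y,t,\mu)$ with $t\in[t_0,1]$ that satisfy (2) and $\max_i\mu_i=1$.

**Proposition 4** *For almost every $\omega\in\Omega$, the set $\mathcal C$ is a compact, piecewise smooth one-dimensional manifold with boundary. Exactly one of its points has $t=t_0$, and this is an end point. Every other end point has either $t=1$ and $\mu_0>0$, or $\mu_0=0$. Moreover, $N_*\ge1$.*

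*Proof* The argument is of the classical kind [4]. At $t_0$ we have $\frac{1-t_0}{t_0}\ge9nL$. For $\|\omega\|\le\sigma'$, the constraints $j\ge2$ are then inactive and the operator is strongly monotone on $\|y\|\le2$. The feasible set is a ball, so there is exactly one Fritz John point. It is the fixed point of the contraction $y\mapsto-\frac{t_0}{1-t_0}\Phi^\omega(y)$, and it is interior and non-degenerate. In particular, $N_*\ge1$.

Apply Sard's theorem to $\Theta$ and to its restrictions to the faces, now for charts of every size $k$. For almost every $\omega$, every curve is regular, meets the zero set of each boundary function transversally, and never meets two of them at once.

A point with $\mu_j=0$, $j\in J$, lies in exactly one further chart, namely $(J\setminus\{j\},p)$, where $z_j=0$. The converse holds for a point with $z_j=0$, $j\notin J$. A point with $\mu_i=1$, $i\ne p$, lies in exactly one further chart, namely $(J,i)$. So the arcs are joined in pairs, except at $t=t_0$, $t=1$ and $\mu_0=0$. □

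Regularity forces $k\le n+1$. If $k=n+1$, the equations $z_J=0$ fix $(y,t)$ locally, and only the multipliers move. They cross a two-dimensional cone, whose other edge is found by a ratio test. We count this as one step.

For $k\le n$ we use Euler–Newton continuation [22] with an explicit step rule. Choose $\beta\lesssim1$ with $\beta\ge2/t_0$ that bounds $\|D^2F_\omega\|$, $\|Du\|$ and $\|D^2u\|$ for all boundary functions $u$. These bounds are required within distance $1/\beta$ of $\{(y,t)\in U,\ \mu'\in[0,1]^k\}$. At a point $x$ of the curve put

$$\kappa=\beta^2\big(1+\|DF_\omega(x)^+\|\big),\qquad \rho=\min\Big\{\frac1\kappa,\ \min_u\max\Big(\sqrt{\frac u\kappa},\ \frac{|u'|}{\kappa}\Big)\Big\}.$$

Here $^+$ denotes the pseudo-inverse and $u'=du/d\ell$. A step is performed as follows.

1. Move the distance $\rho/8$ along the tangent.
2. Return to the curve by Newton's method in the hyperplane orthogonal to that tangent.
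3. If a boundary function has become non-positive, cut the step at the first new zero of a boundary function. Then pass to the adjacent chart, or stop at an end point of $\mathcal C$.

The method starts at the point with $t=t_0$. We regard the starting point, the correctors and the zeros in item 3 as computed exactly. Rounding errors and inner iterations are not counted.

**Theorem 2** *Under the assumptions of this subsection, the following holds for almost every $\omega\in\Omega$. All correctors converge quadratically, and no change of the active set is missed. The method stops either at a stationary point of the perturbed problem at $t=1$, or at a point where MFCQ fails. With an absolute constant $C$,*

$$\mathbb E_\sigma[\text{number of steps}]\le\Big(\frac{(n+s)L}{\sigma}\Big)^CN_* .$$

*If the $g_j$ are concave and some $\hat y$ satisfies $g_j(\hat y)\ge2\sigma$ for all $j$, then the method almost surely stops at a solution of the perturbed VIP. No monotonicity of $\Phi$ is needed.*

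*Proof* *One step is correct:* Within distance $1/(2\kappa)$ of $x$, the matrix $DF_\omega$ changes by at most half of its smallest singular value at $x$. So $\kappa$ changes by a factor of at most two. Since $\|x''\|\le\beta\|DF_\omega^+\|$, both $\|x''\|$ and $|u''|$ are at most $2\kappa$ for $0\le\ell\le\rho/4$.

The curve therefore meets the corrector hyperplane at an arc length between $\rho/8$ and $\rho/4$. The predictor is at distance at most $\kappa\rho^2/16\le1/(16\kappa)$ from the intersection point. The Newton errors satisfy $e_{i+1}\le\kappa e_i^2$, which gives quadratic convergence to that point.

Let $u$ be a boundary function. If $|u'|\ge\kappa\rho$ at $x$, then $u$ is strictly monotone during the step. Otherwise $u\ge\kappa\rho^2$ at $x$, and $u$ changes by at most $\frac5{16}\kappa\rho^2$, so it stays positive. Hence item 3 detects every crossing. By transversality and compactness, $\rho$ is bounded away from zero on the arcs. The method thus reaches the other end of its component of $\mathcal C$, which Proposition 4 describes.

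*Steps are bounded by an integral:* We use a variant of the condition length of [23]. Put

$$w=\kappa\Big(1+\sum_uu^{-1/2}\Big).$$

Consider an uncut step, with $\kappa$ and $\rho$ taken at its start. If $\rho=1/\kappa$, then $w\ge1/(2\rho)$ along the step. Otherwise some boundary function has $u\le\kappa\rho^2$ and $|u'|\le\kappa\rho$ at the start. Then $u\le2\kappa\rho^2$ along the step, and $w\ge1/(3\rho)$. In both cases the step contributes at least $1/24$ to $\int w\,d\ell$.

Every cut step and every ratio test, except possibly the last step, can be charged to a facet point of a chart with $k\le n$. Each such point is charged at most twice. By Section 3.3, their expected number is $\lesssim N_*$.

*The mean of the integral:* The product $\|DF_\omega^+\|\,\|\tau\|$ is the product of the $n+k-1$ largest singular values of $DF_\omega$. It is at most the sum of the absolute values of the minors of order $n+k-1$, and at least each one of them. There are $\lesssim1$ such minors. They are tame, because $\|DF_\omega^+\|\le\|B^{-1}\|\lesssim\|K^{-1}\|/\mu_0$.

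Thus $\kappa\|\tau\|$ is bounded by a sum of $\lesssim1$ absolute values of tame polynomials. Apart from $t-t_0$ and $1-t$, every boundary function has the form $|\xi_i-a|$ on $\Xi$. By (5), Proposition 3(a) and (7),

$$\mathbb E_\sigma\sum_{\text{charts with }k\le n}\int w\,d\ell\ \lesssim\ \int_{t_0}^1\Big(1+\frac1{\sqrt{t-t_0}}+\frac1{\sqrt{1-t}}\Big)\,\mathbb E_{\sigma'}N(\omega,t)\,dt\ \le\ 5N_* .$$

Since $N_*\ge1$, the step bound follows.

*Concave constraints:* We have $\|\hat y\|\le1$, so $g_j^\omega(\hat y)\ge(2-\sqrt2)\sigma>0$. Every set $Y^1(t)$ therefore satisfies Slater's condition, which excludes $\mu_0=0$. The end point is stationary at $t=1$, and hence a solution. □

### 4.2. A lower bound for all black-box methods

The factor $N_*$ can be exponential in $n$. We show that its exponent cannot be lowered, even by methods that follow no path.

We use the following result of Chen and Teng [19]. For fixed $n\ge2$ and a suitable fixed Lipschitz constant, every randomized algorithm that finds a point with $\|f(y)-y\|\le\varepsilon$ for all such Lipschitz self-maps $f$ of a cube needs at least $c_n\varepsilon^{1-n}$ expected evaluations in the worst case, where $c_n>0$. They state it for direction-preserving functions on a grid. Multilinear interpolation gives the form above.

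**Proposition 5** *Let $0\le\alpha<1$ and $C>0$. Consider randomized algorithms that know $\omega$ and access $\Phi$ through its values and derivatives at chosen points. No such algorithm finds, for all data of Section 4.1 with $s=1$ in the general model, a point within distance $\sigma$ of a solution of the perturbed VIP using an expected number of at most $((n+1)L/\sigma)^CN_*^{\alpha}$ evaluations.*

*Proof* Fix $n$ with $4C+\alpha n<n-1$. The constants in $O(\cdot)$ may depend on $n$. Let $f$ be a map as above, on a cube contained in $\|y\|\le1/2$. Extend it to $\mathbb R^n$ by projecting onto the cube. For small $h>0$ put

$$f_h(y)=\sum_{v\in\mathbb Z^n}f(hv)\,\chi(y/h-v),$$

where $\chi$ is the centred tensor product B-spline of degree four. Then $f_h$ is $C^3$, takes values in the cube, and satisfies $\|f_h-f\|=O(h)$. Evaluating $f_h$ with its derivatives at a point takes $O(1)$ values of $f$.

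Take $\Phi(y)=y-f_h(y)$, $\sigma=h$ and $L=O(h^{-3})$. The ball $\|y\|\le2$ is covered by $O(h^{-n})$ closed cells on which $\Phi$ is a polynomial of bounded degree. A non-degenerate stationary point in a cell is a non-singular solution of one of two polynomial systems, according to whether the constraint is active. Bézout's theorem gives $N_*=O(h^{-n})$.

On the boundary of the perturbed ball we have $\Phi^\omega(y)^Ty>0$, so the choice $z=0$ violates (1). Every solution is therefore a zero of $\Phi^\omega$. A point within distance $h$ of it, projected onto the cube, is an $O(h)$-fixed point of $f$. The algorithm would find such a point with $O(h^{-4C-\alpha n})$ expected evaluations of $f$. As $h\to0$, this contradicts [19]. □

## 5. Conclusions

We have given a quantitative form of the genericity theory for one-parametric VIP and optimization problems. For $C^3$-bounded data and a small random linear perturbation, the expected length of the Fritz John set and its expected number of singular points are within a polynomial factor of the mean number of stationary points, in the sense of Corollary 1. For the standard embedding (11), the expected number of predictor-corrector steps is at most a polynomial times $N_*$. So this embedding can be slow on average only if some intermediate problem has many stationary points on average.

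The results concern the perturbed problem, and we have not optimized the exponent $C$. For non-convex constraints the path may still end where MFCQ fails. The penalty embedding of [8], and the treatment of equalities in its standard embedding, lead to structured perturbations that Theorem 1 does not cover. It also remains open whether, with high probability, $S(\omega)$ is polynomially bounded in terms of $\overline N(\omega)$ for the same $\omega$.
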